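# Pseudorandom Linear Programs on Combinatorial Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gärtner showed that few of Matoušek's abstract cube orientations come from linear programs, and that RANDOM-FACET is fast on those few. We study how much an efficient algorithm that sees only edge directions can gain from knowing that its input is a linear program.

We first prove an unconditional embedding theorem. Every Matoušek orientation of the $d$-cube occurs as an inherited orientation of a linear program over a combinatorial cube of dimension less than $4d^2$. The directions of all additional edges do not depend on the embedded orientation. The construction extends from parities to arbitrary branching programs, at polynomial cost.

Now assume that there are pseudorandom functions with polynomial-size branching programs. We consider *lazy pricing*, in which $h$ fixed coordinates are inspected one at a time, and only as long as no improving edge has been found. For $h=\omega(\log n)$, no randomized polynomial-time algorithm finds the optimum of every triangular linear program over an $n$-cube from this information, although $O(n^3)$ queries suffice with unlimited computation. For $h=O(\log n)$, polynomial time suffices. Under the same assumption, we give $n^4$ explicit edges such that almost no way of directing them comes from a linear program, yet every polynomial-time necessary condition accepts almost all of these ways.

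The lower bound for finding the optimum needs lazy pricing. The case in which every query reveals all $n$ edge directions remains open.

## 1 Introduction

We begin with the setting and the earlier work, and then state the results.

**Combinatorial cubes.** Consider a linear program with $n$ variables and $2n$ inequalities whose feasible region is combinatorially equivalent to $[0,1]^n$. We label its vertices by $v\in\{0,1\}^n$ and assume that adjacent vertices have different objective values. Direct every edge towards its better endpoint. An edge leaving $v$ is *improving* at $v$, and the orientations obtained in this way are *linearly inducible*.

These orientations are acyclic and have a unique sink in every face. Many other orientations share both properties. An important family arises from sequences $F=(F_1,\dots,F_d)$ of functions $F_i:\{0,1\}^{i-1}\to\{0,1\}$. In the orientation $O(F)$ of the $d$-cube, the edge in coordinate $i$ leaves $u$ if and only if

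$$u_i\ne F_i(u_1,\dots,u_{i-1}).$$

We say that coordinate $i$ *prefers* the value on the right. If every $F_i$ is a parity function, we obtain Matoušek's orientations [16, 10], with the coordinates in reverse order.

**Does geometry help?** Gärtner [10] used the Holt–Klee condition [12] to show that at most $d!$ of the $2^{\binom d2}$ Matoušek orientations are linearly inducible. On these, RANDOM-FACET takes $O(d^2)$ expected steps, compared to $\exp(\Theta(\sqrt d))$ on the whole class. Weber and Widmer [22] found a gap in query complexity within the same class, up to isomorphism. Friedmann, Hansen and Zwick [9] showed that RANDOM-FACET is superpolynomial on other linear programs.

For general acyclic unique sink orientations, $\exp(\sqrt{(2+o(1))n})$ expected queries suffice to find the sink [11], and Baligács, Disser and Mosis [4] recently proved that $n^{\Omega(\log n)}$ are necessary. Linear programming itself now has a strongly polynomial algorithm, due to OpenAI (see the account in [4]). As noted in [4], this leaves open whether linear programs can be solved efficiently from edge directions alone.

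One reason for hope is that only $2^{O(n^3)}$ cube orientations are linearly inducible. An algorithm might therefore learn the orientation from a few answers and predict the rest. We show that this works when only queries are counted, and fails, under a standard assumption, when running time is counted as well.

**Pricing.** Our algorithms do not see the coefficients of the linear program. They may query any vertex, use random bits, and remember everything. A *full evaluation* of a vertex reports the directions of all $n$ incident edges. The following oracle is a form of partial pricing.

**Definition 1.1** *Let $H\subseteq[n]$ be fixed and known to the algorithm. A* lazy evaluation *of $v$ reports the directions of all incident edges with coordinates outside $H$. If none of them is improving, it goes through $H$ in decreasing order and reports directions up to and including the first improving edge.*

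A lazy evaluation always supplies an improving edge or proves optimality. For $H=\emptyset$, it is a full evaluation. Oracles that reveal only one violated condition were studied by Bei, Chen and Zhang [6].

**Branching programs and pseudorandom functions.** A *$(w,r)$-program* has states $1,\dots,w$ and starts in state 1. It reads its input bits from first to last, $r$ times over. Every reading step has its own two maps $\pi_0,\pi_1:[w]\to[w]$, and applies $\pi_b$ to the state if the bit read is $b$. The output bit is a function of the final state.

**Assumption 1.2** *There is a family of functions $f_K:\{0,1\}^\kappa\to\{0,1\}$, with keys $K$ that can be sampled in polynomial time, such that:*

*(i) a $(w,r)$-program for $f_K$ can be computed from $K$ in polynomial time, where $w$ and $r$ are fixed polynomials in $\kappa$;*

*(ii) polynomial-size oracle circuits distinguish $f_K$, for random $K$, from a uniformly random function only with advantage $\kappa^{-\omega(1)}$.*

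By Barrington's theorem [5], pseudorandom functions with logarithmic-depth circuits suffice. Naor and Reingold [17] construct them from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

**Results.** We call a linear program *triangular* if it has the form

$$
\begin{array}{ll}
\text{maximize} & c^Tx\\[2pt]
\text{subject to} & 0\le x_j\le b_j+\sum_{i>j}a_{ij}x_i,\qquad j=1,\dots,n,
\end{array}
\tag{1}
$$

where the $j$-th upper bound is positive whenever $x_{j+1},\dots,x_n$ satisfy their constraints. Adding the variables in the order $x_n,\dots,x_1$ produces a combinatorial prism at every step, so the feasible region is a combinatorial cube. Such cubes are deformed products [2] and include the Klee–Minty cube, up to a change of coordinates.

We prove four theorems. The first two are unconditional.

- **Upper bounds (Theorem 2.4).** The optimum of a triangular program can be found with $O(n^3)$ lazy evaluations and unlimited computation. It can also be found in time $2^{|H|}n^{O(1)}$.
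- **Embedding (Theorem 3.2).** If every $F_i$ has a $(w,r)$-program, then $O(F)$ is inherited from a triangular program of dimension $d+2wr\,d(d-1)$. The directions of all additional edges are independent of $F$.
- **Lower bound (Theorem 4.2).** Under Assumption 1.2, $\omega(\log n)$ lazily priced coordinates suffice to defeat every randomized polynomial-time algorithm on triangular programs.
- **Necessary conditions (Theorem 5.1).** Under Assumption 1.2, there are $n^4$ explicit edges on which no polynomial-time test separates linearly inducible directions from random ones.

The lower bound falls short of settling the question in [4]. Triangular programs are easy under full evaluations. Moreover, RANDOM-FACET cannot be run directly on lazy evaluations, because it may ask for an edge that is being withheld.

**Earlier ideas.** Circuits have been simulated in linear programs to prove that following particular pivot rules is hard [1, 8]. Our task is different, because the algorithm can set every gate as it likes and observe the effect, and it must learn nothing from doing so. We use an alarm that disables the computation after a fault, in the spirit of tamper-resistant circuits [13]. Deriving hardness of learning from cryptography is a classical method [14, 3]. The query upper bound is a halving argument [15].

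## 2 Triangular Programs and the Upper Bounds

Fix the numbers $c_i$ and $a_{ij}$, $j<i$. For $v\in\{0,1\}^n$, define *signals* $L_i$ and *outputs* $y_i$ recursively by

$$L_i=c_i+\sum_{j<i}a_{ij}y_j,\qquad y_i=v_iL_i. \tag{2}$$

The signal $L_i$ depends only on $v_1,\dots,v_{i-1}$. In (1), we let $v$ label the vertex at which $x_j$ is at its lower bound if $v_j=0$ and at its upper bound if $v_j=1$.

**Lemma 2.1**

*(i) For any $c_i$ and $a_{ij}$, there are $b_j$ that make (1) a triangular program. For rational data, they can be computed in polynomial time.*

*(ii) At the vertex $v$, the reduced cost of coordinate $i$ is $(1-2v_i)L_i$. Thus coordinate $i$ prefers 1 if $L_i>0$, and 0 if $L_i<0$.*

**Proof.** (i) For $j=n,\dots,1$, put $b_j=1+2\sum_{i>j}|a_{ij}|b_i$. By downward induction, the $j$-th upper bound lies between $1$ and $2b_j$.

(ii) Let $t_j=x_j-v_j\bigl(b_j+\sum_{i>j}a_{ij}x_i\bigr)$. The slack of the $j$-th constraint that is tight at $v$ equals $(1-2v_j)t_j$. By (2),

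$$\sum_jL_jt_j=\sum_i x_i\Bigl(L_i-\sum_{j<i}a_{ij}y_j\Bigr)-\sum_jy_jb_j=c^Tx-y^Tb .$$

This expresses the objective function in terms of the slacks, with the stated coefficients. □

To construct a linear program, it is therefore enough to specify each signal as an affine form in the earlier outputs. As a first example, we answer the question at the end of Section 5 of [10]. The corresponding statement for P-matrix linear complementarity problems is due to Weber and Gärtner [21].

**Example 2.2** Let $A$ be an invertible lower-triangular matrix over $GF(2)$. In its Matoušek orientation, the improving edges at $v$ are the one-entries of $z=Av$. Suppose that $A^{-1}$ has at most one off-diagonal one-entry in every row, which Gärtner showed to be necessary for linear inducibility.

For every $i$, we then have either $z_i=v_i$ or $z_i=v_i+z_p$ for a fixed $p<i$. Put $L_i=-1$ in the first case and $L_i=L_p-2y_p$ in the second. In the second case, $L_i$ is the reduced cost of coordinate $p$, so by induction coordinate $i$ prefers $z_p$. Hence all $d!$ candidates are linearly inducible.

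The next algorithm assumes only that each evaluation of a nonoptimal vertex reports at least one improving edge.

**Algorithm 2.3**

```
MAJORITY:
  C := the set of all orientations of n-dimensional triangular programs
  LOOP
    FOR i := 1 TO n DO
      v_i := a value that at least half of the members of C
             prefer for coordinate i, given v_1, ..., v_{i-1}
    END
    evaluate v
    IF no improving edge is reported THEN
      RETURN v
    END
    delete from C all members that contradict the answer
  END
```

**Theorem 2.4** *Let $H\subseteq[n]$. The optimal vertex of a triangular program can be found*

*(i) with $O(n^3)$ lazy evaluations and unlimited computation, and*

*(ii) in time $2^{|H|}n^{O(1)}$, using lazy evaluations.*

**Proof.** (i) In MAJORITY, each edge at $v$ is non-improving in at least half of the members of $C$. Thus a reported improving edge deletes at least half of $C$. The true orientation is never deleted, and initially $|C|=2^{O(n^3)}$ by Lemma A.1.

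(ii) Try each assignment to the coordinates in $H$. Go through the other coordinates in increasing order, evaluate the current vertex, and flip the coordinate if its edge is improving. Then evaluate the resulting vertex. If the assignment agrees with the optimum, induction on the coordinates shows that this vertex is optimal. □

## 3 Hiding an Abstract Cube in a Linear Program

Fix $d,w,r\ge1$. We first describe an orientation of a larger cube, and then show that it is linearly inducible.

There are $d$ *main* coordinates, whose values we denote by $u_1,\dots,u_d$. All other coordinates come in *pairs*, and each pair has a label $j\in[d]$.

A *pass for $i$* is a sequence of $r(i-1)$ groups, each consisting of $w$ pairs with a common label. The labels of the groups run through $1,\dots,i-1$, $r$ times over. We order the coordinates by listing, for $i=1,\dots,d$,

$$\text{a pass for } i,\qquad\text{main coordinate } i,\qquad\text{a second pass for } i .$$

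The total dimension is

$$N=d+2wr\,d(d-1). \tag{3}$$

A *stage* is a pair or a main coordinate. At a given vertex, a pair with label $j$ is *faulty* if at least one of its two coordinates differs from $u_j$. A stage is *live* if no earlier pair is faulty.

**Definition 3.1** *For arbitrary $F=(F_1,\dots,F_d)$, the orientation $\widehat O(F)$ of the $N$-cube has the following preferences.*

*(i) Both coordinates of a live pair with label $j$ prefer $u_j$.*

*(ii) A live main coordinate $i$ prefers $F_i(u_1,\dots,u_{i-1})$.*

*(iii) All coordinates in stages that are not live prefer 0.*

The edges in the coordinates of the pairs are oriented independently of $F$. If we fix $u$, the face spanned by the pairs has as its sink the vertex without faulty pairs. At this vertex, the main edges are directed as in $O(F)$. In the terminology of Szabó and Welzl [19], $O(F)$ is *inherited* from $\widehat O(F)$.

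**Theorem 3.2** *If every $F_i$ has a $(w,r)$-program, then $\widehat O(F)$ is the orientation of a triangular program with rational coefficients. This linear program can be computed from the branching programs in polynomial time.*

**Proof.** We specify the signals as affine forms in earlier outputs. The *norm* of a form is the sum of the absolute values of its coefficients, including the constant term. Each signal will be a *base form* minus an alarm term.

*Base forms.* A pass for $i$ receives an input form $Z$ of norm 1. It maintains forms $D_1,\dots,D_w$, starting with $D_1=Z$ and $D_q=0$ for $q>1$.

Its groups correspond to the reading steps of the program for $F_i$. Consider a step that reads $u_j$ and has maps $\pi_0,\pi_1$. The two coordinates of the $q$-th pair in this group get the base forms

$$4U_j-2+D_q\qquad\text{and}\qquad 4U_j-2-D_q , \tag{4}$$

where $U_j$ is defined below. Let $y^+,y^-$ be their outputs and put $P_q=(y^+-y^-)/2$. After the group, we replace the forms $D_q$ by

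$$D'_{q'}=\sum_{q:\ \pi_0(q)=q'}(D_q-P_q)+\sum_{q:\ \pi_1(q)=q'}P_q . \tag{5}$$

The *result* of the pass is $\sum_q\pm D_q$, with a plus sign exactly for the final states that output 1.

The first pass for $i$ has input $Z=1$. Its result $S_i$ is the base form of main coordinate $i$. The second pass takes the output of main coordinate $i$ as its input, and its result is $U_i$. Since a pass for $i$ uses $U_j$ only for $j<i$, every base form involves only outputs of earlier stages.

Each application of (5) increases the total norm of $D_1,\dots,D_w$ by at most $2w$. Hence all forms $D_q,S_i,U_i$ have norm at most

$$B:=1+2wrd,$$

and all base forms have norm at most $7B$.

*The alarm.* Number the stages $1,2,\dots$. If stage $t$ is a pair with label $j$ and outputs $y^+,y^-$, define

$$e_t=4U_j-y^+-y^- .$$

If it is a main coordinate, put $e_t=0$. With $M=22B$, let

$$E_0=0,\qquad E_t=M^2E_{t-1}+e_t .$$

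The signal of a coordinate in stage $t$ is its base form minus $ME_{t-1}$. This completes the construction. All coefficients have polynomial bit length, and Lemma 2.1 (i) supplies the linear program.

*Intended values.* Fix a vertex and write $s_i=2F_i(u_1,\dots,u_{i-1})-1$. The intended value of $D_q$ is the value of $Z$ if the branching program is currently in state $q$, and 0 otherwise. The remaining intended values are

$$P_q=u_jD_q,\qquad S_i=s_i,\qquad U_i=u_i .$$

**Claim.** *For every $t$, the first $t$ stages have nonzero signals and the preferences of Definition 3.1. Moreover:*

*(a) If none of them is a faulty pair, then $E_t=0$, their outputs have absolute value at most 3, and all forms $D_q,P_q,S_i,U_i$ defined so far have their intended values.*

*(b) Otherwise, $E_t\ge1$, and their outputs have absolute value at most $3E_t$.*

We use induction on $t$. For $t=0$, the only pass completed is the empty first pass for $i=1$, whose result is $s_1$. For the induction step, there are three cases.

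*Case 1. Stage $t$ is a live main coordinate $i$.* Its signal is $S_i=s_i\in\{-1,1\}$, so it has the required preference. Its output is $u_is_i$, and $E_t=0$.

*Case 2. Stage $t$ is a live pair with label $j$.* Here $E_{t-1}=0$, $U_j=u_j$ and $|D_q|\le1$. By (4), its signals $L^+,L^-$ lie in $[1,3]$ if $u_j=1$ and in $[-3,-1]$ if $u_j=0$. So both coordinates prefer $u_j$, and their outputs have absolute value at most 3.

Let $v^+,v^-$ be the values of the two coordinates. Since $u_j(L^++L^-)=4u_j$, we have

$$E_t=e_t=(u_j-v^+)L^++(u_j-v^-)L^- .$$

Each summand is zero if its coordinate equals $u_j$, and lies in $[1,3]$ otherwise. If the pair is faulty, this gives (b). If it is not, then $E_t=0$ and

$$P_q=u_j(L^+-L^-)/2=u_jD_q .$$

Consequently, at the end of a group without faults, (5) moves the value of $Z$ from state $q$ to state $\pi_{u_j}(q)$, as intended.

In Cases 1 and 2, any pass completed without a fault therefore has result $s_iZ$. For a first pass, this is $s_i$. For a second pass, it is $s_i\cdot u_is_i=u_i$. This establishes (a).

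*Case 3. Stage $t$ is not live.* Put $E=E_{t-1}\ge1$. By (b), a form of norm $\nu$ in the earlier outputs has absolute value at most $3\nu E$. The base forms of stage $t$ are thus bounded by $21BE<ME$. Hence its signals lie in $[-2ME,-BE]$, and its coordinates prefer 0.

The new outputs have absolute value at most $2ME$, so

$$|e_t|\le12BE+4ME\le5ME .$$

It follows that $E_t\ge(M^2-5M)E\ge ME$. Both the old and the new outputs are bounded by $3E_t$, which gives (b).

The claim and Lemma 2.1 (ii) prove the theorem. □

The same three cases show that $E_t\le M^{3t}$, and that all signals satisfy

$$1\le|L|\le\Lambda:=M^{3N}. \tag{6}$$

A parity function has a $(2,1)$-program, so we obtain the following.

**Corollary 3.3** *Every Matoušek orientation of the $d$-cube is inherited from a linearly inducible orientation of dimension $4d^2-3d$. The edges outside the $d$ main coordinates are directed in the same way for all $2^{\binom d2}$ of them.*

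## 4 The Lower Bound

We first analyze lazy pricing on a random abstract cube. Recursively combed orientations such as $O(F)$ are a standard source of query lower bounds; see Schurr and Szabó [18].

A *scan* of $u\in\{0,1\}^d$ compares $u_i$ with $F_i(u_1,\dots,u_{i-1})$ for $i=d,d-1,\dots$. It stops at the first disagreement and reports its position. If there is none, the scan *succeeds*.

**Lemma 4.1** *Let all values of all $F_i$ be independent uniform bits. An algorithm that performs at most $q$ scans succeeds with probability at most $q(2/3)^d$.*

**Proof.** We may assume that the algorithm is deterministic, never repeats a scan, and halts upon success.

View the binary strings $p$ of length less than $d$ as the nodes of a tree. The node $p$ has height $d-|p|$ and carries the bit $F_{|p|+1}(p)$. A scan of $u$ visits the prefixes of $u$ at heights $1,2,\dots$. It *passes* a node if the comparison there gives equality.

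Call a node *fresh* if it has never been visited, *pending* if it has been visited but never passed, and *cleared* otherwise. Given all comparisons so far, the bits of the fresh nodes are independent and uniform. A scan can pass $p$ only if $u$ is the string obtained by following the stored bits downwards from $p$. Since scans are not repeated, no scan passes a node that is already cleared.

Let $\gamma=3/2$. Define $\Phi$ as the sum of $\gamma^{\text{height}}$ over all pending nodes, plus $2\gamma^{d+1}$ if a scan has succeeded.

We claim that, once a scan arrives at height $k$, its remainder increases $\Phi$ by at most $2\gamma^k$ in conditional expectation. For $k=d+1$, which means success, this holds by definition. For $k\le d$, we use downward induction.

- At a fresh node, the scan stops or passes with equal probability. The expected increase is at most $\frac12\gamma^k+\frac12\cdot2\gamma^{k+1}=2\gamma^k$.
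- If the scan passes a pending node, the expected increase is at most $-\gamma^k+2\gamma^{k+1}=2\gamma^k$.
- If it stops at a pending or cleared node, $\Phi$ does not change.

Each scan thus adds at most $2\gamma$ in expectation. Since $\Phi$ starts at zero and is nonnegative, the probability of success is at most $2\gamma q/(2\gamma^{d+1})=q\gamma^{-d}$. □

We now replace the random bits by pseudorandom ones. Take the family of Assumption 1.2 and choose an integer constant $C$ such that (3) is at most $\kappa^C$ whenever $d\le\kappa$ and $\kappa\ge2$. Given a large $n$, put $\kappa=\lfloor n^{1/C}\rfloor$.

For $d\le\kappa$ and any function $f:\{0,1\}^\kappa\to\{0,1\}$, define

$$F^f_i(p)=f(p\,1\,0^{\kappa-i}),\qquad p\in\{0,1\}^{i-1},\quad i=1,\dots,d. \tag{7}$$

Different pairs $(i,p)$ give different arguments of $f$. So if $f$ is uniformly random, then $F^f$ is distributed as in Lemma 4.1.

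If $f$ has a $(w,r)$-program, then so does each $F_i^f$. Indeed, $F^f_1$ is constant, and for $i\ge2$ the steps that read fixed bits can be merged into the preceding step.

Let $\mathcal D_{n,d}$ be the following distribution of linear programs. Sample $K$ and apply Theorem 3.2 to $F^{f_K}$. Then append $n-N$ coordinates with constant signal $-1$, which always prefer 0. This distribution can be sampled in polynomial time.

**Theorem 4.2** *Suppose that Assumption 1.2 holds. Let $h(n)$ be an integer function, computable in time polynomial in $n$, with $h(n)/\log n\to\infty$. For all large $n$, there are a set $H$ of at most $h(n)$ coordinates and a polynomial-time samplable distribution of $n$-dimensional triangular programs with the following property.*

*Every randomized algorithm that runs in time polynomial in $n$, and accesses the program only through lazy evaluations with respect to $H$, finds the optimal vertex with probability $n^{-\omega(1)}$.*

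**Proof.** Let $d=\min(h(n),\kappa)$, use $\mathcal D_{n,d}$, and let $H$ be the set of main coordinates.

We show that a lazy evaluation can be simulated with at most one scan. The directions of all edges outside $H$ can be computed from the vertex alone. If some pair is faulty, then the first faulty pair is live and has an improving edge. An appended coordinate with value 1 also has an improving edge. In both cases, the answer says nothing about $H$. In the remaining case, all stages are live, and the rest of the answer is the result of scanning $u$.

Given an algorithm, we build a distinguisher with oracle access to $f$. It runs the algorithm, answers its queries as just described using (7), and finally scans the main coordinates of the output. It accepts if this last scan succeeds. It runs in polynomial time and performs some number $q=n^{O(1)}$ of scans.

If $f=f_K$, the simulation is exact by Theorem 3.2, so the distinguisher accepts whenever the algorithm finds the optimum. If $f$ is uniformly random, it accepts with probability at most $q(2/3)^d$ by Lemma 4.1. The success probability of the algorithm is therefore at most

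$$q\,(2/3)^d+\varepsilon, \tag{8}$$

where $\varepsilon$ is the advantage of the distinguisher. The first term is $n^{-\omega(1)}$ because $d=\omega(\log n)$. So is the second, by Assumption 1.2, because $n$ is polynomial in $\kappa$. □

By Theorem 2.4, the condition $h(n)=\omega(\log n)$ is best possible for triangular programs, and the restriction on running time cannot be dropped.

Stronger assumptions give stronger bounds. Suppose that, for some $\delta>0$, circuits of size $2^{\kappa^\delta}$ have advantage at most $2^{-\kappa^\delta}$ against the family. Taking $d=\kappa$ in (8) then shows that constant success probability requires time $\exp(n^{\Omega(1)})$.

The withheld directions can also be made to look like numerical noise.

**Corollary 4.3** *Let $0<\tau<1$ be any tolerance, possibly depending on $n$. The inequalities of the programs in Theorem 4.2 can be rescaled so that, in every lazy evaluation, each withheld edge has a reduced cost of absolute value at most $\tau$ times that of a reported improving edge.*

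**Proof.** Multiply both inequalities of main coordinate $i$ by $(\Lambda/\tau)^{d+1-i}$. This divides its reduced cost by the same factor and leaves the orientation unchanged. By (6), the new absolute value is at most $\tau(\tau/\Lambda)^{d-i}$.

If this edge is withheld, then an improving edge is reported either outside $H$ or in a main coordinate $k>i$. In both cases, its reduced cost is at least $(\tau/\Lambda)^{d-i}$. □

## 5 Necessary Conditions for Linear Inducibility

The Holt–Klee condition can rule out linear inducibility from a small number of edge directions. We now ask how strong any efficiently checkable condition of this kind can be. Lazy pricing plays no role here.

A *necessary condition* is an algorithm that receives $n$ and a list of directed edges of the $n$-cube, and accepts whenever the list extends to a linearly inducible orientation.

**Theorem 5.1** *Suppose that Assumption 1.2 holds. For all large $n$, there is a set of $n^4$ edges of the $n$-cube, computable in polynomial time, with the following properties when the edges are directed independently and uniformly at random.*

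*(i) The directions always extend to an acyclic orientation with a unique sink in every face.*

*(ii) They extend to a linearly inducible orientation with probability $2^{-\Omega(n^4)}$.*

*(iii) Every polynomial-time necessary condition accepts them with probability $1-n^{-\omega(1)}$.*

**Proof.** Use the coordinates of $\mathcal D_{n,d}$ with $d=\kappa$. For large $n$, we have $2^{d-1}\ge n^4$. For each of the first $n^4$ strings $p\in\{0,1\}^{d-1}$, take the vertex that has $u=(p,0)$, no faulty pair, and zeros in the appended coordinates. Select its edge in main coordinate $d$. These edges are distinct, and in $\widehat O(F)$ the direction of the edge for $p$ is given by $F_d(p)$.

(i) Any choice of directions arises from some $F_d$. In $\widehat O(F)$, every preference depends only on earlier coordinates. Thus the sink of a face is determined one coordinate at a time. A directed cycle is impossible, since its smallest varying coordinate has the same preference all along the cycle.

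(ii) There are $2^{n^4}$ choices of directions. By Lemma A.1, only $2^{O(n^3)}$ of them extend to linearly inducible orientations.

(iii) Given an oracle for $f$, direct the edges according to $F_d^f$ and run the necessary condition. For $f=f_K$, it always accepts by Theorem 3.2. For uniformly random $f$, the directions are uniformly random. The rejection probability is therefore the advantage of a polynomial-time distinguisher. □

## 6 Discussion

Within Matoušek's class, a local condition identifies the linear programs, and an efficient algorithm benefits from it. We have shown that polynomially many additional coordinates, whose edges carry no information, remove this restriction. Under Assumption 1.2, the scarcity of linearly inducible orientations then cannot be detected efficiently on the edges of Theorem 5.1, and it cannot be exploited efficiently under lazy pricing. For triangular programs, the picture is as follows.

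| Lazily priced coordinates | Unlimited computation | Polynomial time |
|---|---|---|
| $O(\log n)$ | $O(n^3)$ queries | possible |
| $\omega(\log n)$ | $O(n^3)$ queries | impossible in general, under Assumption 1.2 |

The main open problem concerns full evaluations on arbitrary linearly inducible cube orientations. A lower bound there would need cubes that are not triangular, since the first coordinate of a triangular program reveals its optimal value at every vertex. The abstract orientations of [4] conceal such information without help from the oracle. We do not know whether a pseudorandom version of them can be realized by linear programs.

## Appendix

For completeness, we count the linearly inducible orientations. A bound of this kind was obtained by Develin [7].

**Lemma A.1** *The $n$-cube has at most $2^{O(n^3)}$ linearly inducible orientations.*

**Proof.** Index the $2n$ constraints by the facets of $\{0,1\}^n$. Regard the entries of the constraint matrix and of the objective vector as $k=2n^2+n$ variables.

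By Cramer's rule, the reduced cost of a given edge at a given vertex is, up to a fixed sign, a quotient of two $n\times n$ determinants in these variables. Its sign is thus that of a polynomial of degree at most $D=2n$. An orientation is determined by the nonzero signs of $m=n2^n$ such polynomials.

Warren's theorem [20] states that $m\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(4eDm/k)^k$ sign patterns without zeros. For $n\ge3$, we have $m\ge k$, and this bound is $2^{O(n^3)}$. □
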